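# Nearly Optimal Bounds for Decision Tree Splits in Shuffled Data Streams

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ta and Vu (ESA 2026) showed that finding a decision tree split within additive error $\epsilon$ of the optimum takes $\widetilde\Theta(1/\epsilon)$ space in one pass. We ask how much of this space is needed once the data set has been shuffled. For $m$ records in random order, $d$ features with values in $[N]$, and $p$ passes, we prove that the answer is

$$\widetilde\Theta\Big(1+\frac dp\cdot\min\Big\{N,\ m,\ \frac1{\epsilon^2m}\Big\}\Big)$$

for regression, misclassification and Gini impurity alike. For one feature and one pass, the space peaks at $m\approx1/\epsilon$. It then *decreases* as the data set grows, and it is polylogarithmic from $m\approx1/\epsilon^2$ on. No assumption is made on the data.

The algorithm is a knockout tournament among thresholds. It rests on a square-root Lipschitz property of loss differences. The lower bound hides a small bias in a data set whose splits all lie near one level curve of the loss.

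## 1 Introduction

A decision tree learner spends most of its effort choosing splits: at each node, it looks for the feature and threshold of least loss. Ta and Vu [TV26] determined the one-pass streaming complexity of this step for one feature. For the three standard losses, $\widetilde O(1/\epsilon)$ space suffices for additive error $\epsilon$, and $\Omega(1/\epsilon)$ space is necessary.

Their lower bound depends on the order of the records. The hard stream has length $\Theta(1/\epsilon^2)$ and ends with two large blocks of identical records, which determine where the good splits are. After a shuffle, the first few records reveal these blocks and the instance becomes easy. Is some other data set still hard? We answer this for every stream length, number of features and number of passes.

**Related Work.** The bounds of [TV26] improve on those of Pham, Ta and Vu [PTV25], and both papers treat arbitrary orders. Hoeffding trees [DH00] assume i.i.d. records, but keep statistics for all candidate splits at once. Random order is known to save space for quantiles [MP80, GM09]. Lower bounds for random-order and i.i.d. streams are studied in [CCM16, CMVW16].

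The closest algorithmic work is by Lebeda and Tětek [LT24]. They test identity to a known distribution in Kolmogorov distance with $O(1/\epsilon^2)$ samples and polylogarithmic space. We use their observation that a light interval needs proportionally few samples, so that the intervals of a dyadic level can be examined one after another. Our task differs in three ways: we optimize a nonlinear loss, there is no reference distribution, and the stream may be far shorter than $1/\epsilon^2$.

The closest lower bounds concern finding a biased coordinate or a correlation with little memory or communication [Sha14, BGM+16, DS18]. Our Lemma 7 is a variant of the distributed data processing inequality of Braverman et al. [BGM+16]. For $m\gg1/\epsilon^2$, our lower bound is essentially the trade-off from that line of work. The new range is $m\ll1/\epsilon^2$, where the required accuracy is finer than sampling error and a single feature is already hard.

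**Problem formulation.** A data set consists of $m$ records $(x_i,y_i)$ with $x_i\in[N]^d$ and $N\ge2$. A split is a pair $(f,j)\in[d]\times\{0,\dots,N\}$. It sends record $i$ to the left if $x_{i,f}\le j$, and to the right otherwise. A split is *$\epsilon$-optimal* if its loss on the data set is at most $\mathrm{OPT}+\epsilon$, where $\mathrm{OPT}$ is the least loss of any split.

An adversary chooses the data set. The records are then permuted uniformly at random, and every pass sees this same order. Space is the number $s\ge1$ of bits kept between records. The length $m$ is known, except in Section 2.3. We assume $d,N\le m^{O(1)}$, and $\widetilde O,\widetilde\Omega,\widetilde\Theta$ hide factors polylogarithmic in $m$. Throughout,

$$\Phi:=\min\{N,\ m,\ 1/(\epsilon^2m)\}.$$

**Regression.** Labels lie in $\{0,1/M,\dots,1\}$ with $M\le m^{O(1)}$. The loss $L_{\rm MSE}(f,j)$ is the mean squared error when each side predicts its mean label. For the label set $\{0,\dots,M\}$ of [TV26], replace $\epsilon$ by $\epsilon/M^2$ in all bounds.

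**Classification.** Labels lie in $\{0,1\}$. Suppose the left side has $u$ ones and $v$ zeros, and the right side has $u'$ ones and $v'$ zeros. The loss is $(\psi(u,v)+\psi(u',v'))/m$, where

$$\psi(u,v)=\min\{u,v\}\ \text{ for }L_{\rm mis},\qquad \psi(u,v)=\frac{2uv}{u+v}\ \text{ for }L_{\rm Gini},$$

and $\psi(0,0)=0$. As noted in [TV26], $L_{\rm Gini}=2L_{\rm MSE}$ for these labels.

**Motivation.** Training data is often shuffled before use, and every i.i.d. stream is in random order. A natural target is $\epsilon\approx1/\sqrt m$, the scale of the statistical error. At this accuracy an arbitrary order costs $\widetilde\Theta(\sqrt m)$ space, while we show that a shuffled order costs polylogarithmic space.

**Our results.** For all three losses, $\widetilde O(1+d\Phi/p)$ space suffices (Theorems 1 and 5). For $\epsilon\le10^{-4}$, $\widetilde\Omega(d\Phi/p)$ space is necessary (Theorems 8 and 11). Between the extreme regimes, this says that

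$$\text{passes}\times\text{space}\times\text{stream length}=\widetilde\Theta(d/\epsilon^2).$$

| Order | Features | Passes | Space | Reference |
|---|---|---|---|---|
| *Upper bounds* | | | | |
| Arbitrary | 1 | 1 | $\widetilde O(1/\epsilon)$ | [PTV25, TV26] |
| Random | $d$ | $p$ | $\widetilde O(1+d/(p\epsilon^2m))$ | Theorems 1, 5 |
| *Lower bounds* | | | | |
| Arbitrary, $m=\Theta(1/\epsilon^2)$ | 1 | 1 | $\Omega(1/\epsilon)$ | [TV26] |
| Random | $d$ | $p$ | $\widetilde\Omega(d/(p\epsilon^2m))$ | Theorems 8, 11 |

*Table 1. Bounds for all three losses when $m,N\ge1/\epsilon$.*

Taking $m=\lceil1/\epsilon\rceil$ gives the lower bound $\widetilde\Omega(d/(p\epsilon))$. Up to logarithmic factors, this extends the lower bounds of [TV26] to many passes, many features and random order. We also give a one-pass algorithm that does not know $m$ (Theorem 6).

Whether the lower bound survives a fresh shuffle in every pass is left open. Lemmas 2 and 7 are proved in Appendix A.

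## 2 Algorithms

### 2.1 Additive approximation for regression

Estimating the loss of one split to within $\epsilon$ takes about $1/\epsilon^2$ random records. We show that *comparing* two splits takes only about $\delta/\epsilon^2$ records, where $\delta\ge\epsilon$ is the fraction of the data between them.

In a knockout tournament among thresholds, the matches of one round span disjoint intervals. A whole round therefore costs about $1/\epsilon^2$ records, even if its matches are played one at a time. When the stream is too short for this, we cut the feature range into about $1/(\epsilon^2m)$ blocks. We run their tournaments side by side and link them with exact counters.

**Theorem 1.** *Let $\epsilon\in(0,1)$ and $p\ge1$. There is a deterministic $p$-pass algorithm using $\widetilde O(1+d\Phi/p)$ space that, on every data set, outputs an $\epsilon$-optimal split for $L_{\rm MSE}$ with probability at least $1-1/m$ over the order.*

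Fix a feature $f$ and omit it from the notation. A *window* $W$ is a nonempty set of consecutive stream positions. For an interval $I\subseteq[N]$, let

$$P_W(I):=\frac1{|W|}\sum_{i\in W:\ x_{i,f}\in I}(y_i,\ 1-y_i)\ \in\mathbb R_{\ge0}^2 .$$

The *mass* $\delta_W(I)$ is the sum of the two coordinates. We drop the subscript when $W$ is the whole stream. Let $\varphi(u,v):=uv/(u+v)$, with $\varphi(0,0)=0$, and define

$$L_W(j):=\varphi\big(P_W([1,j])\big)+\varphi\big(P_W((j,N])\big).$$

A side with $n$ records and label sum $S$ has squared error $\sum y_i^2-S^2/n=\sum(y_i^2-y_i)+\varphi(S,n-S)$. So $L$ and $L_{\rm MSE}$ differ by a constant that does not depend on the split, and we may minimize $L$.

For a sufficiently large constant $C$, set

$$\lambda:=\lceil C\ln m\rceil,\qquad h:=\lceil\log_2(N+1)\rceil,\qquad \eta:=\frac1{\lceil60h/\epsilon\rceil},\qquad T:=\frac{24h\lambda}{\eta^2}.$$

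Square roots of vectors are taken coordinatewise.

**Lemma 2.** *With probability at least $1-1/m$, every feature, interval $I$ and window $W$ satisfy*

$$\big\|\sqrt{P_W(I)}-\sqrt{P(I)}\big\|_2\le\sqrt{\lambda/|W|},\quad\text{and hence}\quad\big|\sqrt{\delta_W(I)}-\sqrt{\delta(I)}\big|\le\sqrt{\lambda/|W|}.$$

Call such an order *good*. The lemma covers all windows and intervals simultaneously. We may therefore choose them adaptively, and reuse the same records for different tasks.

Part (a) of the next lemma is the Lipschitz bound of [PTV25, TV26]. Part (b) is what makes nearby splits cheap to compare.

**Lemma 3.** *Let $j<j'$ and $\delta:=\delta((j,j'])$.*

*(a) $|L(j')-L(j)|\le\delta$.*

*(b) If the order is good, then for every window $W$, with $\kappa:=\sqrt{\lambda/|W|}$,*

$$\big|\big(L_W(j')-L_W(j)\big)-\big(L(j')-L(j)\big)\big|\le8\kappa(\sqrt\delta+\kappa).$$

*Proof.* Let $A,B,A'$ be the values of $P$ on $[1,j]$, $(j,j']$ and $(j',N]$. With $g(A,B):=\varphi(A+B)-\varphi(A)$, we have

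$$L(j')-L(j)=g(A,B)-g(A',B),$$

and the same identity holds for $L_W$ and $P_W$. Writing $\mu(u,v)=u/(u+v)$, we have $\nabla\varphi=((1-\mu)^2,\mu^2)\in[0,1]^2$. Both values of $g$ thus lie in $[0,\delta]$, which proves (a).

For (b), let $A,B$ now be arbitrary positive vectors, with coordinate sums $a,b$. For $c=1,2$,

$$\Big|\frac{\partial g}{\partial B_c}\Big|\le1,\qquad\Big|\frac{\partial g}{\partial A_c}\Big|\le2\,|\mu(A+B)-\mu(A)|\le\frac{2b}{a+b}.$$

In the coordinates $\alpha=\sqrt A$ and $\beta=\sqrt B$, this gives

$$\|\nabla_\beta\, g\|_2\le2\sqrt b=2\|\beta\|_2,\qquad\|\nabla_\alpha\, g\|_2\le\frac{4b\sqrt a}{a+b}\le2\sqrt b=2\|\beta\|_2 .$$

Move $(\alpha,\beta)$ along the line segment from its value on the whole stream to its value on $W$. By Lemma 2, each of $\alpha$ and $\beta$ moves by at most $\kappa$, and $\|\beta\|_2\le\sqrt\delta+\kappa$ throughout. So $g$ changes by at most $4\kappa(\sqrt\delta+\kappa)$. By continuity, this also holds when some coordinates vanish. Adding the bounds for the two terms proves (b). ∎

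A *block* is a set $J=\{a,\dots,b\}$ of consecutive thresholds of one feature. Its mass $\delta(J)$ is the mass of $(a,b]$, and $\delta_W(J)$ is defined likewise. Each window in the following procedure starts where the previous one ended.

> **Algorithm for searching a block**
>
> $\mathrm{Search}(J)$:
>
> 1. Read a window $W$ of length $\lambda/\eta$, and set $D:=2\delta_W(J)+2\eta$.
> 2. If $D\le10\eta$, return $\min J$.
> 3. Cut $J$ into consecutive blocks $J_1,J_2$ whose sizes differ by at most one. Compute $j_1:=\mathrm{Search}(J_1)$ and then $j_2:=\mathrm{Search}(J_2)$.
> 4. Read a window $W'$ of length $\lceil\lambda D/\eta^2\rceil$. Return whichever of $j_1,j_2$ has the smaller value of $L_{W'}$.
>
> The *job* for $J$ first computes $j_J:=\mathrm{Search}(J)$. If the top call stopped in step 2, it sets $e_J:=0$. Otherwise it reads one more window $W''$, as long as the top call's $W'$, and sets $e_J:=L_{W''}(j_J)-L_{W''}(\min J)$.

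**Lemma 4.** *Suppose the order is good, and at least $T(\delta(J)+\eta)$ records remain when the job for $J$ starts. Then the job finishes within that many records and uses $O(\log^2m)$ bits. On a good order, any job that finishes satisfies*

$$L(j_J)\le\min_{j\in J}L(j)+(16h+10)\eta,\qquad\big|L(\min J)+e_J-L(j_J)\big|\le16\eta.$$

*Proof.* Consider a call on a block of mass $\delta$. In step 1, Lemma 2 gives $|\sqrt{\delta_W}-\sqrt\delta|\le\sqrt\eta$. Therefore

$$\max\{\delta,\eta\}\le D\le4\delta+6\eta .$$

If the call stops in step 2, then $\delta\le10\eta$. By Lemma 3(a), its answer is within $10\eta$ of the best in its block.

Otherwise we say the call is *internal*. Then $\delta>\eta$ and $D\le10\delta$. A singleton block has $D=2\eta$, so internal calls occur only at depths $0,\dots,h-1$.

*Accuracy.* In step 4 we have $\kappa\le\eta/\sqrt D$, and the mass between $j_1$ and $j_2$ is at most $D$. By Lemma 3(b), their loss difference is estimated to within $8(\eta+\eta^2/D)\le16\eta$. Induction on the depth gives the first inequality. The same estimate for $W''$ gives the second.

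*Length.* Charge each internal call for its own step 4 and for step 1 of its two children. Since $\delta>\eta$, the charge is at most

$$\lceil10\lambda\delta/\eta^2\rceil+2\lambda/\eta\le13\lambda\delta/\eta^2 .$$

The masses at any one depth sum to at most $\delta(J)$. Adding the first window and $W''$, the job reads at most

$$\lambda/\eta+(13h+11)\lambda\,\delta(J)/\eta^2\le T(\delta(J)+\eta)$$

records.

*Space.* A window is summarized by $O(1)$ counters. The recursion stack has at most $h+1$ frames of $O(\log m)$ bits each. ∎

*Proof of Theorem 1.* Assume the order is good. (If a job runs out of records, the algorithm outputs an arbitrary split.) Suppose we partition the thresholds of every feature into blocks, run all the jobs, and compute each $L(\min J)$ exactly. We output the split $j_J$ that minimizes $L(\min J)+e_J$. By Lemma 4, its loss exceeds the optimum by at most

$$(16h+10)\eta+32\eta\le58h\eta\le\epsilon. \tag{1}$$

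It remains to choose the blocks and schedule the jobs.

**Case 1: $m\ge2T$.** Here $\Phi=1/(\epsilon^2m)$. Use the single block $\{0,\dots,N\}$ for each feature. A job reads at most $2T$ records, so a pass has room for $\lfloor m/(2T)\rfloor$ consecutive time slots. In each slot, run

$$\Big\lceil\frac d{p\lfloor m/(2T)\rfloor}\Big\rceil=\widetilde O(1+d\Phi/p)$$

jobs in parallel, and keep only the best result so far. The value $L(0)$ is the same for all features and is determined by the label sum.

**Case 2: $m<2T$.** Define

$$r:=\begin{cases}\lceil4\lambda T/m\rceil&\text{if }m\ge4T\eta,\\ m&\text{otherwise.}\end{cases}$$

In the first alternative, $r\le\lambda/\eta\le m/4$. In the second, $m^2<16T^2\eta^2=384h\lambda T$. In both, $r\le m$ and $r=\widetilde O(1/(\epsilon^2m))$.

For each feature, start a new block at $0$ and at every value that the feature takes in the first $r$ records. This gives at most $\min\{N,r\}+1=\widetilde O(\Phi)$ blocks per feature. For a block $\{a,\dots,b\}$, none of the first $r$ records has its value in $(a,b]$.

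- If $r=m$, every block has mass zero. We take $j_J=\min J$ and $e_J=0$, and no job is needed.
- Otherwise Lemma 2 gives $\delta(J)\le\lambda/r\le m/(4T)$. Each job then reads at most $m/4+T\eta\le m/2$ records, so it can start at position $r+1$ and finish in the same pass.

Suppose $p=1$. During the first $r$ records, keep a count and a label sum for each distinct value of each feature. These give the contribution of the first $r$ records to $P([1,\min J])$ for every block $J$. Then run all jobs in parallel while updating these sums exactly. At the end, every $L(\min J)$ is known. The space is $\widetilde O(d\Phi)$.

Suppose $p\ge2$. Order the blocks lexicographically by their left endpoints $(f,\min J)$. Process them in batches of size

$$K:=\Big\lceil\frac{d(\min\{N,r\}+1)}{\lfloor p/2\rfloor}\Big\rceil,$$

with two passes per batch. The first pass identifies the batch: while scanning the first $r$ records, it keeps the $K+1$ smallest distinct left endpoints not yet processed. The second pass runs the jobs of the batch and computes their values $L(\min J)$. Between batches we keep only the last endpoint processed and the best result. The space is $\widetilde O(K)=\widetilde O(1+d\Phi/p)$. ∎

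### 2.2 Additive approximation for classification

**Theorem 5.** *Theorem 1 also holds for $L_{\rm Gini}$ and for $L_{\rm mis}$.*

*Proof.* For $L_{\rm Gini}=2L_{\rm MSE}$, apply Theorem 1 with error $\epsilon/2$.

For misclassification, let $L^+(j)$ be the error rate of predicting $1$ on the left and $0$ on the right, and let $L^-:=1-L^+$. Then $L_{\rm mis}\le\min\{L^+,L^-\}$. The two sides have the same minimum over all splits, because $j=0$ gives both constant predictors.

Both $L^+$ and $L^-$ are functions of $P([1,j])$ and $P((j,N])$. In the notation of Lemma 3,

$$L^\pm(j')-L^\pm(j)=\pm(\beta_2^2-\beta_1^2).$$

This is at most $\delta$ in absolute value, and its gradient has norm $2\|\beta\|_2$. Hence Lemmas 3 and 4 hold for $L^\pm$. Run the algorithm for both losses in parallel, and output the split with the least estimated loss. The bound (1) is unchanged. ∎

### 2.3 One pass with unknown stream length

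For one feature in arbitrary order, space $\widetilde O(r)$ yields error about $1/r$. In random order, the error keeps falling as records arrive.

**Theorem 6.** *Let $r\ge1$ be an integer. For each of the three losses, there is a one-pass algorithm that uses $\widetilde O(dr)$ space and is told only a bound $\bar m$ with $m\le\bar m\le m^{O(1)}$. With probability at least $1-1/m$, it outputs a split of loss at most $\mathrm{OPT}+\widetilde O(1/\sqrt{rm})$.*

*Proof.* Take $\lambda=\lceil C\ln\bar m\rceil$. Store the first $2r$ records, and answer exactly if $m\le2r$. Form blocks and exact counters from the first $r$ records, as in Case 2. On a good order, each block has mass at most $\lambda/r$.

Starting at position $r+1$, each block runs jobs with $\eta=\frac12,\frac14,\dots$ in succession, and keeps the result of the last job that finished. Lemma 4 holds whenever $1/\eta$ is an integer. So the jobs down to accuracy $\eta$ read

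$$O\big(h\lambda\,(\lambda/(r\eta^2)+1/\eta)\big)$$

records in total. If $m>2r$, at least $m/2$ records are available. Hence there is $\eta^*=\widetilde O(1/\sqrt{rm})$ such that either $\eta^*\ge1/2$, and the claim is trivial, or every block finishes a job with $\eta\le\eta^*$. As in (1), the excess loss is then $O(h\eta^*)$. ∎

## 3 Lower bounds

A reduction from Index must hold back the query until the end of the stream, which a shuffle does not allow. Instead, we build many splits of almost equal loss and give one of them a small advantage, spread over many records. The following lemma says that such an advantage is hard to locate.

**Lemma 7.** *Let a stream consist of $q$ consecutive segments, where segment $i$ is a fixed function of a vector $X_i$ of $\pm1$ signs. Let $\Gamma$ be a finite set with $|\Gamma|\ge2$, and let each $X_i$ be partitioned into subvectors $X_{i,\theta}$, $\theta\in\Gamma$, of length at most $\ell$. Let $0<\rho\le1/(2\ell)$.*

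*Under $\mathbb P_\theta$, all signs are independent, those in $X_{1,\theta},\dots,X_{q,\theta}$ have mean $\rho$, and the others have mean $0$. If a deterministic $p$-pass algorithm with $s$ bits of space satisfies*

$$\frac1{|\Gamma|}\sum_{\theta\in\Gamma}\mathbb P_\theta[\text{output}=\theta]\ge0.6,$$

*then $ps\ge|\Gamma|/(400\rho^2\ell q)$.*

Drawing all records i.i.d. would perturb the losses by about $1/\sqrt m$. For $m\ll1/\epsilon^2$, this would swamp an advantage of order $\epsilon$. In our construction, each random choice affects exactly one split, so the fluctuations do not accumulate.

### 3.1 Lower bound for classification

**Theorem 8.** *Let $0<\epsilon\le2\cdot10^{-4}$, and let $L$ be $L_{\rm mis}$ or $L_{\rm Gini}$. Suppose a randomized $p$-pass algorithm with $s$ bits of space outputs an $\epsilon$-optimal split on every data set, with probability at least $2/3$ over its coins and the order. Then*

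$$ps=\Omega\Big(d\cdot\min\Big\{\frac N{\log m},\ \frac m{\log^4m},\ \frac1{\epsilon^2m}\Big\}\Big).$$

*Proof.* We may assume that $m$ is large, since $d\le m^{O(1)}$ and $s\ge1$. Let $k:=\epsilon m$ and $\lambda:=\lceil C\ln m\rceil\ge1600$. We will choose an integer $n$ with $1\le n\le\min\{N-1,m/200\}$. Given $n$, set

$$w:=2\Big\lfloor\frac m{100n}\Big\rfloor\in\Big[\frac m{100n},\frac m{50n}\Big],\qquad\rho:=\frac{10\,(k+\sqrt{w\lambda})}w .$$

Our choice of $n$ will ensure $\rho\le1/2$.

**A level curve.** Suppose half the labels are ones, and a split has $um$ ones and $vm$ zeros on its left. Its loss is

$$F(u,v):=\psi(u,v)+\psi(\tfrac12-u,\tfrac12-v).$$

The function $\psi$ is homogeneous of degree one, and it is nondecreasing and $2$-Lipschitz in each argument. So $F$ is $2$-Lipschitz in $u$. For $t\in[\frac13,\frac23]$, define

$$\sigma(t):=\begin{cases}\frac14&\text{for }L_{\rm mis},\\[2pt] \frac12\sqrt{t(1-t)}&\text{for }L_{\rm Gini},\end{cases}\qquad u(t):=\frac{t+\sigma(t)}2,\qquad v(t):=\frac{t-\sigma(t)}2 .$$

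We have $\frac15\le\sigma\le\frac14$ and $|\sigma'|\le\frac15$. Hence $u',v'\ge\frac25$, while $\frac14\le u\le\frac{11}{24}$ and $0\le v\le\frac14$.

**Claim 9.** *The value $F(u(t),v(t))$ is a constant $F_0\le3/8$. Moreover, $\partial_uF(u,v(t))\le-2/5$ for $u(t)\le u<1/2$.*

*Proof.* For misclassification, $F(u,v)=\frac12-(u-v)$ whenever $u\ge v$. So $F_0=1/4$ and the derivative is $-1$.

For Gini impurity, $\psi(u,v)=\frac{u+v}2-\frac{(u-v)^2}{2(u+v)}$. Thus

$$F(u(t),v(t))=\frac12-\frac{\sigma(t)^2}{2t(1-t)}=\frac38 .$$

Also $\partial_uF=2(\nu_L^2-\nu_R^2)$, where $\nu_L=v/(u+v)$ and $\nu_R=(\frac12-v)/(1-u-v)$. On the curve, $\nu_L\le(1-\sigma)/2$ and $\nu_R\ge(1+\sigma)/2$. Increasing $u$ decreases $\nu_L$ and increases $\nu_R$. So $\partial_uF\le-2\sigma\le-2/5$. ∎

**The data set.** There are $\lfloor m/2\rfloor$ ones and $\lceil m/2\rceil$ zeros, and all feature values lie in $[n+1]$. For $b\in[n]$, let

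$$t_b:=\frac13+\frac b{3n},\qquad U_b:=\lfloor m\,u(t_b)\rfloor,\qquad V_b:=\lfloor m\,v(t_b)\rfloor .$$

- *Free records.* For each $b\in[n]$, group $b$ consists of $w$ records with label $1$. Each of them carries one sign per feature. The feature has value $b$ if the sign is $+1$, and $b+1$ if it is $-1$.
- *Fixed records.* Every other record has the same value in all $d$ features. For each $b\in[n]$, exactly $V_b$ fixed zeros and $U_b-(b-\frac12)w$ fixed ones have value at most $b$. The remaining fixed records have value $n+1$.

These counts are feasible. The $V_b$ are nondecreasing and at most $m/4$. For the ones,

$$U_1\ge\frac w2,\qquad U_{b+1}-U_b\ge\frac{2m}{15n}-1\ge w,\qquad U_n+\frac w2\le\Big\lfloor\frac m2\Big\rfloor .$$

Choose $\theta=(f^*,b^*)$ uniformly from $\Gamma:=[d]\times[n]$. Draw all signs independently. Those of group $b^*$ in feature $f^*$ have mean $\rho$, and all others have mean $0$.

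**Claim 10.** *With probability at least $0.99$, the split $\theta$ is the only $\epsilon$-optimal split.*

*Proof.* Let $Z_{f,b}$ be the sum of the signs of group $b$ in feature $f$. The left side of the split $(f,b)$ contains all groups below $b$ and no record of a group above $b$. It therefore has $U_b+Z_{f,b}/2$ ones and $V_b$ zeros. Rounding changes each of the four counts by at most $2$, so

$$\Big|mL(f,b)-mF\Big(u(t_b)+\frac{Z_{f,b}}{2m},\ v(t_b)\Big)\Big|\le16 .$$

The first argument of $F$ lies in $(0,\frac12)$, because $|Z_{f,b}|\le m/50$.

By Hoeffding's inequality, with probability at least $1-2nde^{-\lambda/2}\ge0.99$, every $Z_{f,b}$ is within $\sqrt{w\lambda}$ of its mean. In that event $Z_\theta\ge10k+9\sqrt{w\lambda}$, and Claim 9 gives

$$mL(\theta)\le mF_0-\tfrac15Z_\theta+16\le mF_0-2k-\tfrac95\sqrt{w\lambda}+16 .$$

For every other $(f,b)\in\Gamma$, the Lipschitz bound on $F$ gives

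$$mL(f,b)\ge mF_0-\sqrt{w\lambda}-16 .$$

A split outside $\Gamma$ has an empty side, so it satisfies $mL\ge\lfloor m/2\rfloor\ge mF_0$. Since $\sqrt{w\lambda}\ge40$, every split other than $\theta$ has loss at least $L(\theta)+2\epsilon$. ∎

**Cutting the stream into segments.** The permutation of the records is independent of $\theta$ and of the signs. We now choose $n$, an integer $\ell$, and a partition of the positions into $q$ segments, such that

$$\rho\ell\le\tfrac12,\qquad\ell q\le200w. \tag{2}$$

We also need the permutation to be *balanced* with probability at least $0.99$. This means that no segment contains more than $\ell$ records of any one group.

**Case 1: $k^2\ge m\lambda$.** Take $n=\ell=1$, and let each position be its own segment. Every permutation is balanced, and $q=m\le100w$. Since $\sqrt{w\lambda}\le k$, we have $\rho\le20k/w\le2000\epsilon\le\frac12$.

**Case 2: $k^2<m\lambda$.** Take

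$$n:=\min\Big\{N-1,\ \Big\lfloor\frac m{10^6\lambda(k+\lambda^2)}\Big\rfloor\Big\},\qquad\ell:=\lambda .$$

For large $m$ we have $n\ge1$. Also $w\ge10^4\lambda(k+\lambda^2)$, so

$$\rho\ell=10k\lambda/w+10\sqrt{\lambda^3/w}\le\tfrac12 .$$

Use segments of length $n\lambda$, the last one possibly shorter. Then $\ell q\le2m/n\le200w$. A given segment contains at least $\lambda$ records of a given group with probability at most

$$\binom{n\lambda}\lambda\Big(\frac wm\Big)^\lambda\le\Big(\frac e{50}\Big)^\lambda .$$

A union bound over at most $m^2$ pairs shows that the permutation is balanced with probability at least $0.99$.

**Applying Lemma 7.** By Claim 10, with probability at least $2/3-0.02>0.6$, the permutation is balanced and the algorithm outputs $\theta$. Fix a balanced permutation and coins for which the algorithm outputs $\theta$ with probability at least $0.6$ over $\theta$ and the signs.

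Let $X_{i,(f,b)}$ consist of the feature-$f$ signs of the records of group $b$ in segment $i$. If $nd\ge2$, then Lemma 7 and (2) give $ps=\Omega(nd/(\rho^2w))$. Since $\rho^2w\le200(k^2/w+\lambda)$ and $nw\ge m/100$,

$$ps=\Omega\Big(d\cdot\min\Big\{\frac m{k^2},\ \frac n\lambda\Big\}\Big). \tag{3}$$

If $nd=1$, then (3) holds because $s\ge1$.

Note that $m/k^2=1/(\epsilon^2m)$. In Case 1, this is the smaller term of (3). In Case 2,

$$\frac n\lambda=\Omega\Big(\min\Big\{\frac N\lambda,\ \frac m{\lambda^2k},\ \frac m{\lambda^4}\Big\}\Big).$$

The middle term is the geometric mean of $m/k^2$ and $m/\lambda^4$, so it is at least the smaller of the two. Substituting into (3) proves the theorem. ∎

### 3.2 Lower bound for regression

**Theorem 11.** *For $0<\epsilon\le10^{-4}$, the bound of Theorem 8 also holds for $L_{\rm MSE}$, even when all labels lie in $\{0,1\}$.*

*Proof.* For these labels, a split that is $\epsilon$-optimal for $L_{\rm MSE}$ is $2\epsilon$-optimal for $L_{\rm Gini}$. Apply Theorem 8 with error $2\epsilon$. ∎

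## A Omitted Proofs

*Proof of Lemma 2.* Fix a feature, an interval $I$, a window $W$ and one of the two coordinates. Let $z$ and $\hat z$ be that coordinate of $P(I)$ and $P_W(I)$. Then $\hat z$ is the mean of $|W|$ draws without replacement from a population in $[0,1]$ with mean $z$ and variance at most $z$.

By [Hoe63, Theorem 4], the expectation of a continuous convex function of the sample sum is no larger without replacement than with replacement. Bernstein's inequality therefore applies. With $\gamma:=\lambda/(18|W|)$, it gives

$$|\hat z-z|\le\sqrt{2z\gamma}+\gamma$$

except with probability $2e^{-\lambda/18}$.

If $z\ge\gamma$, then $|\sqrt{\hat z}-\sqrt z|\le|\hat z-z|/\sqrt z\le3\sqrt\gamma$. If $z<\gamma$, then $|\sqrt{\hat z}-\sqrt z|\le\sqrt{|\hat z-z|}\le3\sqrt\gamma$. The two coordinates together give Euclidean distance at most $\sqrt{18\gamma}=\sqrt{\lambda/|W|}$.

A union bound over at most $2dN^2m^2$ choices proves the first assertion when $C$ is large. The second follows from the triangle inequality, since $\sqrt{\delta_W(I)}=\|\sqrt{P_W(I)}\|_2$. ∎

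*Proof of Lemma 7.* As in [BGM+16], we combine the product structure of transcripts with a strong data processing inequality for each segment. Logarithms are natural.

Let $\mathbb P_0$ be the uniform distribution on all signs. Let $\Pi$ list the memory states at the end of every segment in every pass. It has $pqs$ bits and determines the output. Write $\Pi_0$ and $\Pi_\theta$ for its laws under $\mathbb P_0$ and $\mathbb P_\theta$.

The average of $\mathbb P_0[\text{output}=\theta]$ over $\theta$ is at most $1/2$. So the average total variation distance between $\Pi_0$ and $\Pi_\theta$ is at least $0.1$. By Pinsker's inequality and convexity,

$$\sum_\theta\mathrm{KL}(\Pi_0\,\|\,\Pi_\theta)\ge|\Gamma|/50. \tag{4}$$

The event $\Pi=\pi$ says that each segment, in each pass, maps a prescribed state to a prescribed state. It is therefore a product set in $(X_1,\dots,X_q)$. Define

$$\Lambda_{i,\theta}:=\prod_{\xi\in X_{i,\theta}}(1+\rho\xi),\qquad R_{i,\theta}(\pi):=\mathbb E_0[\Lambda_{i,\theta}\mid\Pi=\pi].$$

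The density of $\mathbb P_\theta$ with respect to $\mathbb P_0$ is $\prod_i\Lambda_{i,\theta}$, and the $X_i$ remain independent given $\Pi=\pi$. Hence

$$\Pi_\theta(\pi)/\Pi_0(\pi)=\prod_iR_{i,\theta}(\pi).$$

We have $\mathbb E_0R_{i,\theta}=1$ and $R_{i,\theta}\ge(1-\rho)^\ell\ge1/2$. Since $-\ln x\le(1-x)+(1-x)^2$ for $x\ge1/2$,

$$\mathrm{KL}(\Pi_0\,\|\,\Pi_\theta)=\sum_i\mathbb E_0[-\ln R_{i,\theta}]\le\sum_i\mathbb E_0\big[(R_{i,\theta}-1)^2\big]. \tag{5}$$

Flipping one sign changes $\Lambda_{i,\theta}$ by at most $2\rho(1+\rho)^\ell\le4\rho$. The bounded differences inequality gives

$$\mathbb E_0\,e^{a(\Lambda_{i,\theta}-1)}\le e^{2a^2\rho^2\ell}\quad\text{for all real }a.$$

Let $Q$ be the law of $X_{i,\theta}$ under $\mathbb P_0$ given $\Pi=\pi$, and let $Q_0$ be the uniform law. The variational inequality $\mathbb E_QG\le\mathrm{KL}(Q\|Q_0)+\ln\mathbb E_{Q_0}e^G$ yields

$$a\,(R_{i,\theta}(\pi)-1)\le\mathrm{KL}(Q\|Q_0)+2a^2\rho^2\ell .$$

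Optimizing over $a$ gives $(R_{i,\theta}(\pi)-1)^2\le8\rho^2\ell\,\mathrm{KL}(Q\|Q_0)$. Averaging over $\pi$,

$$\mathbb E_0\big[(R_{i,\theta}-1)^2\big]\le8\rho^2\ell\;I(X_{i,\theta};\Pi),$$

where the mutual information is taken under $\mathbb P_0$. The vectors $X_{i,\theta}$ are independent under $\mathbb P_0$, so

$$\sum_{i,\theta}I(X_{i,\theta};\Pi)\le H(\Pi)\le pqs .$$

Together with (4) and (5), this gives $|\Gamma|/50\le8\rho^2\ell\,pqs$, as claimed. ∎
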